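# Constrained Online Convex Optimization without Constraint Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization under a fixed, unknown, non-smooth convex constraint $g$. Polyak feasibility steps are known to give $O(\sqrt T)$ regret with $g(x_t)\le 0$ in every round, provided that the player sees the value and a subgradient of $g$ at each action. We ask whether the values are needed, and find that one is enough. Given the value of $g$ at a strictly feasible starting point, and afterwards only subgradients at the played actions, a deterministic algorithm is feasible in every round and has $O(\kappa\sqrt T)$ regret. Here $\kappa$ is the condition number of the constraint, and the bound has no logarithmic or dimension factors. In high dimension, no deterministic, always-feasible algorithm does better by more than a universal constant, even if it sees every value. Our algorithm integrates subgradients along a tree of averaged past actions, and pays for the integration with negative regret.

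## 1 Introduction

In online convex optimization (OCO), a player selects actions $x_1,\dots,x_T$ against adversarial convex costs $f_1,\dots,f_T$ (Zinkevich, 2003). When the action set is $\mathcal X=\{x\in\mathbb R^d:g(x)\le0\}$, performance is measured by

$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x).$$

Hutchinson and Alizadeh (2025) showed that local information about $g$ suffices for $O(\sqrt T)$ regret together with *anytime* constraint satisfaction, meaning $g(x_t)\le0$ for all $t$. Their Polyak feasibility step uses two observations. A subgradient $s_t\in\partial g(x_t)$ gives the direction of the step, and the value $g(x_t)$ gives its length.

We ask what happens when the value is withheld. The player then sees the slope of the constraint, but gets no reading of how close the boundary is. Such feedback arises in pricing. A supplier facing prices $x$ chooses a net output $y$ to maximize $x^\top y-c(y)$, and this output is a subgradient of its profit as a function of $x$. An operator who must keep that profit below a cap can meter the output, but cannot observe the profit because $c$ is private.

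The obvious replacement for the value is the running upper bound

$$\hat g_{t+1}=\hat g_t+s_{t+1}^\top(x_{t+1}-x_t).$$

However, this bound drifts. If $g(x)=|x|-1$ and the actions alternate between $\pm T^{-1/2}$, then $g(x_t)$ is constant while $\hat g_t$ gains $2T^{-1/2}$ per round. The Polyak step needs accuracy of order $T^{-1/2}$ over the whole horizon, and this estimate loses that much in each round.

We show that the values can nevertheless be dropped. Knowing $g$ at one strictly feasible point, our algorithm has anytime constraint satisfaction and $O(\sqrt T)$ regret, with the optimal dimension-free dependence on the condition number. The one remaining value cannot simply be removed, but it can be replaced by noisy readings. Table 1 compares these results with earlier ones.

**Table 1.** OCO with a fixed non-smooth constraint and feedback only at the played actions. All anytime guarantees assume a known strictly feasible point. The starred row uses the extension in Hutchinson and Alizadeh (2025).

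| Reference | Feedback in each round | Regret | Constraint guarantee |
|---|---|---|---|
| Mahdavi et al. (2012) | value, subgradient | $O(T^{3/4})$ | $\sum_t g(x_t)\le0$ |
| Yu et al. (2017)* | value, subgradient | $O(\sqrt T)$ | $\sum_t g(x_t)\le0$ |
| Hutchinson and Alizadeh (2025); Zhang (2026) | value, subgradient | $O(\sqrt T)$ | anytime |
| **Theorem 1** | **subgradient** | $O(\sqrt T)$ | anytime |
| **Corollary 1** | noisy value, subgradient | $O(\sqrt{T\log(T/\delta)})$ | anytime, with probability $1-\delta$ |

### 1.1 Related Work

#### 1.1.1 Constrained OCO

The closest work is Hutchinson and Alizadeh (2025), whose bounds were made data-dependent by Zhang (2026). Both use the exact value $g(x_t)$ in every update, as do the primal-dual methods in Table 1.

Other work weakens the feedback in different ways. Hutchinson and Alizadeh (2024) remove the gradients and keep $d+1$ values per round, for smooth and strongly convex constraints. Chaudhary and Kalathil (2022) treat noisy values of linear constraints. Aggarwal (2026) treats noisy values and gradients of adversarial constraints, with violation allowed. We know of no earlier guarantee of anytime feasibility from subgradients alone.

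#### 1.1.2 Optimization without Function Values

An *objective* can be minimized without its values, and even from subgradient directions alone; see Cai et al. (2026) for a recent result. A constraint is different, because its level determines which actions are allowed.

The subdifferential determines a convex function up to a constant (Rockafellar, 1970), and Afriat (1967) used the corresponding finite inequalities in demand theory. The drift described above is known in the index-number literature as chain drift, and Hill (1999) links index comparisons along a spanning tree. For a single segment, Kiefer (1957) showed that deterministic integration of a monotone function from $N$ samples has worst-case error of order $1/N$. In our setting, each sample must also be a feasible action and incurs an adversarial cost.

#### 1.1.3 Related Techniques

Several parts of our algorithm have precedents. A safe iterate follows an optimistic one in Hutchinson and Alizadeh (2024). Fixed-length steps along separating hyperplanes appear in Garber and Kretzu (2022). Shamir and Zhang (2013) compare an iterate with successively longer averages. Our two corrections resemble the averaging in Lookahead (Zhang et al., 2019) and the undoing of old projections in Dykstra (1983). The new ingredient is the use of these corrections to cancel the cost and error of integrating the constraint at every time scale.

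### 1.2 Notation

The Euclidean norm is $\|\cdot\|$ and its unit ball is $\mathbb B$. We write $[n]=\{1,\dots,n\}$, and $\nabla f_t(x)$ denotes any subgradient of $f_t$ at $x$. From here on, $O(\cdot)$ hides only universal constants.

### 1.3 Overview

Section 2 states the problem. Sections 3.1 and 3.2 present the algorithm and its guarantees, and Sections 3.3 and 3.4 analyze regret and feasibility. Appendix A contains the remaining proofs.

## 2 Problem Setup

**Online Convex Optimization.** In round $t\in[T]$, the player chooses $x_t$. The adversary then chooses a convex function $f_t$, and the player observes $\nabla f_t(x_t)$.

**Assumption 1.** $\mathcal X\subseteq R\mathbb B$.

**Assumption 2.** $\|\nabla f_t(x)\|\le G_f$ for all $x\in\mathcal X$ and $t\in[T]$.

**Functional Constraints.** The function $g:\mathbb R^d\to\mathbb R$ is convex. The only constraint feedback in round $t$ is one subgradient $s_t\in\partial g(x_t)$, which the adversary may select.

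**Assumption 3.** $\|s\|\le G_g$ for all $x\in\mathcal X$ and $s\in\partial g(x)$.

**Assumption 4.** $g(0)=-\alpha$ for some $\alpha>0$.

The player knows $T,R,G_f,G_g$ and $\alpha$. Any known strictly feasible point can be moved to the origin, which at most doubles $R$. Assumption 3 makes $g$ Lipschitz on $\mathcal X$ with constant $G_g$. Since $g$ vanishes on the boundary of $\mathcal X$, the condition number

$$\kappa:=G_gR/\alpha$$

is at least one.

**Remark 1.** An upper bound on $g(0)$ would not suffice. The constraints $|x|-\frac12$ and $|x|-1$ have the same subgradients. A player who is always feasible for the first has regret at least $T/2$ on the second when $f_t(x)=-x$.

## 3 Algorithm

In the algorithm and proofs, we rescale so that $R=G_f=G_g=1$ and $\alpha=1/\kappa$. Undoing this multiplies the regret by $G_fR$. The parameters are

$$n=\lceil\kappa\rceil,\qquad h=\frac1{\sqrt T},\qquad \eta=\frac h{64n},\qquad L_k=24\cdot8^k,\qquad \omega_k=\frac1{4(k+1)^2}.$$

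Sums over $k$ run from $0$ to $\lfloor\log_8T\rfloor$, and $\sum_k\omega_k\le\frac12$. If $h>\alpha/4$, the player always plays $0$, which has regret at most $T\le4\kappa\sqrt T$. We therefore assume that $h\le\alpha/4$.

### 3.1 Description

The algorithm keeps a target $w$, which performs gradient descent, and a point $p$ that is certified to satisfy $g(p)\le-h$. It runs in phases of several rounds each.

**Certified Trials.** Each phase tries up to $n$ times to move $p$ a short distance toward $w$. A trial is accepted if one of three tests certifies it. If all $n$ trials are rejected, we call the phase a *contact*. At the $j$th contact, we record the position $q_j=p$ and the mean $\bar s_j$ of the $n$ observed subgradients. We set $q_j=\bar s_j=0$ for $j\le0$. The constraint value is estimated only at contacts.

**Surveys.** A *survey of order $N$* from $a'$ to $a$ estimates $g(a)-g(a')$. It uses the mesh

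$$\tau_i=\frac{i^2}{2N^2},\qquad \tau_{2N-i}=1-\tau_i\qquad(0\le i\le N).$$

For each $i\in[2N]$, the player plays $a'+\tau_i(a-a')$, receives a subgradient $s$, and records $\psi_i=s^\top(a-a')$. With $\psi_0=-\|a-a'\|$ and $c_i=\tau_i-\tau_{i-1}$, the *output* and *gap* of the survey are

$$S=\sum_{i=1}^{2N}c_i\psi_i,\qquad E=\sum_{i=1}^{2N}c_i(\psi_i-\psi_{i-1}).$$

**A Tree of Averages.** To prevent drift, we connect each $q_j$ to the origin through only a few surveys. Define the windows and their averages

$$I(k,m)=\{(m-1)8^k+1,\dots,m8^k\},\qquad a(k,m)=8^{-k}\sum_{j\in I(k,m)}q_j.$$

Each pair $(k,m)$ with $k\ge0$ and $m\ge1$ is a *node* at level $k$. It is a *root* if $m\le23$. Otherwise, its parent is $(k+1,\lfloor m/8\rfloor-1)$. Every node has one survey, scheduled as follows.

- A root is surveyed from $0$ to $a(k,m)$ with order $n\lceil8^{k/2}\rceil$, at contact $m8^k$.
- A non-root is surveyed from its parent's average to $a(k,m)$ with order $2^kn$. This survey is split into $2^k$ *batches* of $2n$ rounds. If $k=0$, the batch is played at contact $m$. If $k\ge1$, one batch is played at each of the $2^k$ contacts $j\in I(k,m+1)$ with $j\equiv4^k/2\pmod{4^k}$.

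**Fact 1.** Each contact has at most two batches. The path from $(0,j)$ through its ancestors ends at a root, and every survey on this path is complete by contact $j$.

*Proof.* The congruence says that the largest power of two dividing $j$ is $2^{2k-1}$, so it holds for at most one $k\ge1$. Along the path, both $m$ and $m8^k$ decrease, starting from $j$. The survey of $(0,j)$ is played at contact $j$. The survey of the parent of $(k,m)$ ends by contact $\lfloor m/8\rfloor8^{k+1}\le m8^k\le j$. ∎

Let $S_j$ and $\Gamma_j$ be the sums of the outputs and gaps on this path. Our estimate of $g(q_j)$ is $\hat g_j=-\alpha+S_j$.

**Pull and Release.** A survey is costly when its segment is long, and inaccurate when $g$ bends sharply along the segment. We compensate with two corrections:

$$\zeta_j=\sum_k\frac{\omega_k}{L_k^2}\sum_{l=1}^{L_k}(q_j-q_{j-l}),\qquad r_j=\sum_k\frac{\omega_k}{L_k}\sum_{l=1}^{L_k}\bar s_{j-l}.$$

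The *pull* $\zeta_j$ moves the player slightly toward earlier contacts, and earns negative regret when the segments are long. The *release* $r_j$ undoes a small part of the earlier feasibility steps. It earns negative regret when old linearizations have become slack, which must happen if $g$ bends.

---

**Algorithm 1: Gradient Descent with Constraint Surveys**

Initialize $p=w=0$, $j=0$ and $\hat g_0=-\alpha$. Repeat the following phase, stopping as soon as $T$ rounds have been played.

1. **Trials.** Set $z\leftarrow w$. For $i=1,\dots,n$:
   - Choose a unit vector $v$ with $z-p=\|z-p\|v$.
   - Play $y=p+\frac h2(v-\frac p2)$ and receive $s\in\partial g(y)$.
   - Check the tests
   $$\text{(T1) } s^\top(y-p)\le0,\qquad \text{(T2) } s^\top y\le\alpha-h,\qquad \text{(T3) } \hat g_j+\|y-q_j\|\le-h.$$
   - If any test holds, *accept*: set $p\leftarrow y$, play $y$ another $n-i$ times, and go to step 5.
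   - Otherwise, *reject*: set $z\leftarrow z-hs$.
2. **Contact.** Set $j\leftarrow j+1$ and $w\leftarrow z$. Record $q_j$ and $\bar s_j$.
3. **Surveys.** Play the root surveys and batches scheduled for contact $j$. Set $\hat g_j=-\alpha+S_j$.
4. **Pull and release.** Set $p\leftarrow p-\zeta_j$ and $w\leftarrow w-\zeta_j+\eta n r_j$.
5. **Gradient descent.** Set $w\leftarrow w-\eta\sum_t\nabla f_t(x_t)$, summing over the rounds of this phase that are not in root surveys.

---

With stored prefix sums of $q_j$ and $\bar s_j$, the algorithm uses $O(d\log T)$ arithmetic operations per round. It performs no projections.

### 3.2 Guarantees

**Theorem 1.** Under Assumptions 1–4, the actions of Algorithm 1 satisfy

$$\mathrm{Reg}_T\le C\,G_fR\,\min\{T,\kappa\sqrt T\},\qquad g(x_t)\le0\quad\forall t\in[T],$$

where $C$ is a universal constant.

**Remark 2.** Corollary 1 of Hutchinson and Alizadeh (2025) has leading term $2G_fR\kappa\sqrt T/\xi$. Here $\xi=1-\sqrt{1-\sigma^2/G_g^2}\le1$, and $\sigma$ lower-bounds the subgradient norms near the boundary. Strict feasibility alone gives $\sigma$ of order $\alpha/R$. In that case their bound scales as $\kappa^3$, or as $\kappa^{3/2}$ after retuning the step size. The retuned bound can be smaller than ours when $\sigma\gg\alpha/R$. Our constant $C$ is large, and we have not optimized it.

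The next result shows that restoring all the values would not improve the order of Theorem 1 in high dimension. It is a direct adaptation of the resisting oracle of Nemirovski and Yudin (1983), proved in Appendix A.2.

**Proposition 1.** Let $\kappa\ge4$ and $d\ge T+1$. Suppose that a deterministic algorithm observes both $g(x_t)$ and $s_t$, and is always feasible under Assumptions 1–4. Then its regret on some instance is at least $\frac18G_fR\min\{T,\kappa\sqrt T\}$.

Finally, noisy values can replace the one exact value. We prove this in Appendix A.3.

**Corollary 1.** Let Assumptions 1–3 hold, and suppose the player knows only that $g(0)\le-\alpha<0$. Suppose it also observes $g(x_t)+\xi_t$, where $\xi_t$ is centered and $\nu$-sub-Gaussian conditionally on the past. For any $\delta\in(0,1)$, a variant of Algorithm 1 that knows $\nu$ satisfies, with probability at least $1-\delta$,

$$\mathrm{Reg}_T=O\Big(G_fR\Big(\kappa+\frac\nu\alpha\sqrt{\log(2T/\delta)}\Big)\sqrt T\Big),\qquad g(x_t)\le0\quad\forall t\in[T].$$

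### 3.3 Regret Analysis

We use two facts that are proved in Section 3.4, independently of the regret bound. All actions and all $q_j$ lie in $\mathcal X$ (Lemma 4). Also, $\|w-p\|\le6nh$ immediately after an acceptance or after step 2 (Lemma 5).

We begin with the accuracy of one survey. The graded mesh improves on the usual $1/N$ error when $g$ is nearly affine on the segment. The proof is in Appendix A.1.

**Lemma 1 (Survey error).** Consider a survey of order $N$ from $a'\in\mathcal X$ to $a\in\mathcal X$. Let $\ell=\|a-a'\|$ and $\Delta=g(a)+g(a')-2g(\frac{a+a'}2)$. Then $S-E\le g(a)-g(a')\le S$, and for every $\epsilon\in(0,1]$,

$$E\le\min\Big\{\frac{2\ell}N,\ \epsilon\Delta+\frac{2\ell}{\epsilon N^2}\Big\}.$$

Summing along the path from $(0,j)$ gives

$$S_j-\Gamma_j\le g(q_j)-g(0)\le S_j.\tag{1}$$

Thus the estimation error $e_j:=\hat g_j-g(q_j)$ lies in $[0,\Gamma_j]$ for $j\ge1$, and $e_0=0$.

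Let $M$ be the number of completed phases, and let $J$ be the number of contacts among them. Each phase has at least $n$ rounds, so

$$nh^2J\le nh^2M\le1.\tag{2}$$

For each contact, define its depth and the slack of its linearization by

$$\gamma_j=2h-g(q_j),\qquad D_j(x)=\gamma_j+\bar s_j^\top(q_j-x).$$

Every trial $y$ in contact $j$ is within $h$ of $q_j$. Its subgradient $s$ therefore satisfies $g(x)\ge g(y)+s^\top(x-y)\ge g(q_j)+s^\top(x-q_j)-2h$. Averaging over the trials gives

$$D_j(x)\ge-g(x)\ge0\qquad\forall x\in\mathcal X.\tag{3}$$

The negative regret from the pull and the release is measured by

$$A_k=\frac1{L_k^2}\sum_{j=1}^J\sum_{l=1}^{L_k}\|q_j-q_{j-l}\|^2,\qquad B_k=\frac1{L_k}\sum_{\substack{1\le i<j\le J\\ j-i\le L_k}}D_i(q_j).$$

Lastly, let $Y$ be the sum of $\|x_t-q_j\|$ over all contacts $j\le J$ and all rounds $t$ in the batches of contact $j$.

**Lemma 2 (Regret decomposition).**

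$$\eta\,\mathrm{Reg}_T\le O(1)+\underbrace{nh\sum_{j=0}^{J-1}e_j}_{\text{Term I}}+\underbrace{\eta Y}_{\text{Term II}}-\underbrace{\sum_k\omega_k\Big(\frac{A_k}4+\frac{hB_k}{64}\Big)}_{\text{Term III}}.$$

*Proof.* Fix $u\in\mathcal X$. Call a round *counted* if it is in a completed phase and is not in a root survey. The number of other rounds is at most $6n+\sum_k46n\lceil8^{k/2}\rceil=O(n\sqrt T)$. Each has regret at most $2$, so together they add $O(1)$ to $\eta\,\mathrm{Reg}_T$.

*Path length.* Let $P=\sum_{j=1}^J\|q_j-q_{j-1}\|$. Since $\sum_j\|q_j-q_{j-l}\|\le lP$, we have $\sum_j\|\zeta_j\|\le P/2$. The point $p$ moves only by pulls and accepted trials, so $P\le hM+P/2$. Hence

$$P\le2hM,\qquad\sum_{j=1}^J\|\zeta_j\|\le hM.\tag{4}$$

*Depth of the contacts.* In contact $j$, test (T3) failed at a point within $h$ of $q_j$. Thus $\hat g_{j-1}>-2h-\|q_j-q_{j-1}\|$. Since $g(q_j)\ge\hat g_{j-1}-e_{j-1}-\|q_j-q_{j-1}\|$, it follows that

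$$\gamma_j\le4h+e_{j-1}+2\|q_j-q_{j-1}\|.$$

By (2) and (4),

$$nh\sum_{j=1}^J\gamma_j\le8+\text{Term I}.\tag{5}$$

*The potential.* Let $\Phi=\frac12\|w-u\|^2$, which starts at no more than $\frac12$. At a rejected trial, the failure of (T2) gives $s^\top p>\alpha-2h\ge\alpha/2$. The failure of (T1) then gives

$$s^\top v>\frac{s^\top p}2>\frac\alpha4\ge\frac1{4n}.\tag{6}$$

In particular, $s^\top(z-u)\ge s^\top(p-u)$. Summing over the $n$ rejections in contact $j$, step 2 changes $\Phi$ by at most

$$-nh\,\bar s_j^\top(q_j-u)+\frac{nh^2}2=nh\big(\gamma_j-D_j(u)\big)+\frac{nh^2}2.$$

Steps 4 and 5 subtract $\mu+\zeta$ from $w$, where $\mu=\eta\sum_t\nabla f_t(x_t)-\eta nr$. Here $(\zeta,r)=(\zeta_j,r_j)$ in contact $j$, and both are zero in other phases. A phase has at most $6n$ counted rounds, so $\|\mu\|\le h/8$. Let $p$ be the certified point at the end of step 1. Since $\|w-p\|\le6nh$, these two steps change $\Phi$ by at most

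$$-(\mu+\zeta)^\top(p-u)+6nh(\|\mu\|+\|\zeta\|)+\|\mu\|^2+\|\zeta\|^2.$$

Convexity gives $f_t(x_t)-f_t(u)\le\nabla f_t(x_t)^\top(p-u)+\|x_t-p\|$. The last term sums to $Y$ over the batches, and is at most $2h$ in every other counted round. We now sum over the phases and use (2), (4), (5) and $\Phi\ge0$:

$$\begin{aligned}\eta\sum_{t\text{ counted}}\big(f_t(x_t)-f_t(u)\big)\le{}&O(1)+\text{Term I}+\text{Term II}\\&+\sum_{j=1}^J\Big(\frac h{64}r_j^\top(q_j-u)-nhD_j(u)\Big)\\&+\sum_{j=1}^J\Big(\|\zeta_j\|^2-\zeta_j^\top(q_j-u)\Big).\end{aligned}\tag{7}$$

*The release.* We have $\bar s_i^\top(q_j-u)=D_i(u)-D_i(q_j)$. Each $\bar s_i$ has total weight at most $\frac12$ in $r_1,\dots,r_J$, and $D_i(u)\ge0$ by (3). Therefore

$$\sum_jr_j^\top(q_j-u)\le\frac12\sum_iD_i(u)-\sum_k\omega_kB_k.$$

The second line of (7) is thus at most $-\frac h{64}\sum_k\omega_kB_k$.

*The pull.* We use the identity

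$$2(q_j-q_{j-l})^\top(q_j-u)=\|q_j-q_{j-l}\|^2+\|q_j-u\|^2-\|q_{j-l}-u\|^2.$$

Summed over $j\in[J]$, the last two terms telescope to at least $-l\|u\|^2\ge-l$. Hence

$$\sum_j\zeta_j^\top(q_j-u)\ge\frac12\sum_k\omega_kA_k-\frac14.$$

The coefficients in $\zeta_j$ sum to $\sum_k\omega_k/L_k\le\frac14$, so Cauchy–Schwarz gives $\sum_j\|\zeta_j\|^2\le\frac14\sum_k\omega_kA_k$. The third line of (7) is thus at most $\frac14-\frac14\sum_k\omega_kA_k$. ∎

It remains to show that Term III pays for the surveys. The factor $3$ below is needed only for Corollary 1.

**Lemma 3 (Cost of the surveys).**

$$3nh\sum_{j=1}^J\Gamma_j+\text{Term II}\le\text{Term III}+O(1).$$

*Proof.* Only nodes with $m8^k\le J$ are involved. For these, define

$$\ell(k,m)=\max_{1\le i\le22}\|a(k,m)-a(k,m-i)\|,\qquad\Lambda_k=\sum_{1\le m\le J/8^k}\ell(k,m).$$

Averages with a nonpositive window index are zero, by our convention on $q_j$. For a non-root $(k,m)$, the parent's window is a union of eight level-$k$ windows with indices in $[m-22,m-8]$. Its survey therefore has length at most $\ell(k,m)$.

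*Lengths.* Jensen's inequality gives

$$\ell(k,m)^2\le8^{-2k}\sum_{j\in I(k,m)}\sum_{l=1}^{L_k}\|q_j-q_{j-l}\|^2.$$

Thus $\sum_m\ell(k,m)^2\le24^2A_k$. By Cauchy–Schwarz and $h^2J\le1$,

$$h2^k\Lambda_k\le24\,h2^k\sqrt{A_kJ/8^k}\le24\cdot2^{-k/2}\sqrt{A_k}.\tag{8}$$

*Bending.* Consider a non-root $(k,m)$ with average $a$ and parent average $a'$, and let $\Delta(k,m)$ be as in Lemma 1. Let $\bar D$ be the mean of the affine functions $D_i$ over $i\in I(k,m-23)$. This window precedes those of both the node and its parent. By feasibility and (3),

$$\Delta(k,m)\le-2g\Big(\frac{a+a'}2\Big)\le\bar D(a)+\bar D(a')\le8^{-2k}\sum_{i\in I(k,m-23)}\ \sum_{j=(m-23)8^k+1}^{m8^k}D_i(q_j).$$

The last step uses that $a$ and $a'$ are averages over disjoint windows of size at least $8^k$, and that $D_i(q_j)\ge0$. Every pair in the sum has $1\le j-i\le L_k$, and different $m$ use different $i$. Summing over non-roots gives

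$$8^k\sum_m\Delta(k,m)\le24B_k.\tag{9}$$

*Gaps.* Each node has at most eight children, so a node at level $k$ lies on at most $8^k$ paths. Hence $\sum_j\Gamma_j\le\sum_{k,m}8^kE(k,m)$, where the sum is over completed surveys.

A root has $E(k,m)\le2/(n8^{k/2})$, and each level has at most $23$ roots. The roots therefore contribute $O(h\sum_k8^{k/2})=O(1)$ to $3nh\sum_j\Gamma_j$.

For non-roots, apply Lemma 1 with $N=2^kn$ and $\epsilon=\omega_k/(4608n)$. By (9), level $k$ contributes at most

$$72nh\epsilon B_k+\frac{6h2^k\Lambda_k}{\epsilon n}=\frac{\omega_khB_k}{64}+O\Big(\frac{h2^k\Lambda_k}{\omega_k}\Big).\tag{10}$$

*Travel.* Consider a level-$k$ batch at contact $j$, and put $m_i=\lfloor j/8^i\rfloor$. The batch belongs to the node $(k,m_k)$, so its actions are within $\ell(k,m_k)$ of $a(k,m_k)$. For $i<k$, the point $a(i+1,m_{i+1})$ is a mean of level-$i$ averages with indices in $[m_i-14,m_i]$. It is therefore within $\ell(i,m_i)$ of $a(i,m_i)$. Since $a(0,m_0)=q_j$, every action in the batch satisfies

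$$\|x_t-q_j\|\le\sum_{i=0}^k\ell(i,m_i).$$

A fixed term $\ell(i,m)$ appears in this bound for at most $2^{i+1}$ batches. For $i=0$, this follows from Fact 1. For $i\ge1$, the contact must be a multiple of $4^i/2$ in a fixed interval of $8^i$ integers, and each contact has at most one batch above level zero. Each batch has $2n$ rounds, so

$$\text{Term II}\le4\eta n\sum_k2^k\Lambda_k=\frac1{16}\sum_kh2^k\Lambda_k.\tag{11}$$

*Combining the bounds.* By (8), the terms involving $\Lambda_k$ in (10) and (11) total at most

$$C_0\,\omega_k^{-1}2^{-k/2}\sqrt{A_k}\le\frac{\omega_kA_k}4+C_0^2\,\omega_k^{-3}2^{-k}$$

for a universal constant $C_0$. The series $\sum_{k\ge0}\omega_k^{-3}2^{-k}$ converges, which proves the lemma. ∎

Since $e_0=0$ and $e_j\le\Gamma_j$, Lemmas 2 and 3 give

$$\mathrm{Reg}_T\le O(1/\eta)=O(\kappa\sqrt T).$$

Together with the case $h>\alpha/4$ treated earlier, this is the regret bound in Theorem 1.

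### 3.4 Feasibility Analysis

We now prove the two facts used above. The first gives the constraint guarantee in Theorem 1.

**Lemma 4 (Feasibility).** Throughout the run, $g(p)\le-h$, every computed estimate satisfies $\hat g_j\ge g(q_j)$, and every action is feasible.

*Proof.* The claims hold initially, and we check that each operation preserves them.

A trial satisfies $\|y-p\|\le3h/4$ because $\|p\|\le1$. If $g(y)>0$, some point $y'$ between $p$ and $y$ would have $g(y')=0$. Both $p$ and $y'$ lie in $\mathcal X$, so this would give $h\le g(y')-g(p)\le3h/4$. Thus $y$ is feasible.

Convexity and the Lipschitz bound now give

$$g(y)\le\min\big\{g(p)+s^\top(y-p),\ -\alpha+s^\top y,\ \hat g_j+\|y-q_j\|\big\}.$$

Each of the three tests therefore implies $g(y)\le-h$.

All survey points lie in the convex hull of $0,q_1,\dots,q_j$, where $g\le-h$. They are feasible, so Lemma 1 applies and (1) gives $\hat g_j\ge g(q_j)$. The pulled point $q_j-\zeta_j$ lies in the same hull, because $\sum_k\omega_k/L_k\le1$. ∎

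The second fact says that $p$ keeps up with $w$, however inaccurate the estimates are.

**Lemma 5 (Tracking).** Immediately after an acceptance or after step 2, $\|w-p\|\le6nh$.

*Proof.* Let $\rho=\|w-p\|$ at the start of a phase, and let $\rho'$ be the distance in the statement. We claim that

$$\rho'\le\max\{6nh,\ \rho-h/8\}.$$

This proves the lemma by induction, since $\rho=0$ initially and steps 4 and 5 change $w-p$ by at most $\eta(6n+n/2)\le h/8$.

If $\rho\le5nh$, then $\rho'\le\rho+nh\le6nh$. Suppose instead that $\rho>5nh$. During the trials we have $\|z-w\|\le nh$, and so $\|z-p\|\ge4nh$.

By (6), which uses only the failed tests, each rejection gives

$$\|z-hs-p\|^2\le\|z-p\|^2-\frac h{2n}\|z-p\|+h^2\le\Big(\|z-p\|-\frac h{8n}\Big)^2.$$

If all $n$ trials are rejected, then $\rho'\le\rho-h/8$.

Otherwise, some trial $y$ is accepted and $w$ is unchanged. The component of $w-p$ orthogonal to $v$ has norm at most $nh\le\rho/5$, and its component along $v$ is positive. Thus $v^\top(w-p)\ge0.9\rho$, and

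$$(y-p)^\top(w-p)\ge\frac h2(0.9\rho-0.5\rho)=\frac{h\rho}5.$$

Using $h\le\rho/5$, we obtain

$$\|w-y\|^2\le\rho^2-\frac25h\rho+\frac9{16}h^2\le\rho^2-\frac{h\rho}4\le\Big(\rho-\frac h8\Big)^2.\qquad∎$$

## 4 Conclusion

Anytime constraint satisfaction and $O(\sqrt T)$ regret are possible with one initial constraint value and one subgradient per round. For deterministic algorithms in high dimension, the other $T$ values improve the worst-case regret by at most a universal constant. Our surveys use the magnitudes of the subgradients, and we leave open whether their directions suffice when a boundary point is also known.

## A Missing Proofs

### A.1 Proof of Lemma 1

The function $\phi(\tau)=g(a'+\tau(a-a'))$ is convex and $\ell$-Lipschitz on $[0,1]$. We have $-\ell=\psi_0\le\psi_1\le\dots\le\psi_{2N}\le\ell$ and

$$c_i\psi_{i-1}\le\phi(\tau_i)-\phi(\tau_{i-1})\le c_i\psi_i.\tag{12}$$

Summing (12) gives $S-E\le g(a)-g(a')\le S$. Since $c_i\le1/N$, we also have $E\le2\ell/N$.

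For the other bound, let $b_i=\tau_{i-1}$ when $i\le N$, and $b_i=1-\tau_i$ when $i>N$. In either case, $b_i=l^2/(2N^2)$ and $c_i=(2l+1)/(2N^2)$ for some integer $l\ge0$. The inequality $2l\le\epsilon l^2+1/\epsilon$ gives $c_i\le\epsilon b_i+1/(\epsilon N^2)$. Therefore

$$E\le\epsilon\sum_ib_i(\psi_i-\psi_{i-1})+\frac{2\ell}{\epsilon N^2}.$$

We sum by parts on each half of the mesh. The two boundary terms $\pm\psi_N/2$ cancel, and (12) gives

$$\sum_ib_i(\psi_i-\psi_{i-1})=\sum_{i>N}c_i\psi_{i-1}-\sum_{i\le N}c_i\psi_i\le\phi(1)-2\phi(\tfrac12)+\phi(0)=\Delta.\qquad∎$$

### A.2 Proof of Proposition 1

Write the first $T+1$ coordinates as $x^{(0)},\dots,x^{(T)}$. Let $f_t(x)=-x^{(0)}$. For signs $\varepsilon_i\in\{-1,1\}$, let

$$g(x)=\max\Big\{\|x\|-1,\ 2\alpha x^{(0)}-\alpha+\frac12\max_{i\in[T]}\varepsilon_ix^{(i)}\Big\}.$$

Since $\alpha\le\frac14$, Assumptions 1–4 hold with $R=G_f=G_g=1$.

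We fix the signs during the run. In round $t$, choose an unassigned index $i$ that maximizes $|x_t^{(i)}|$, and fix its sign so that $\varepsilon_ix_t^{(i)}=|x_t^{(i)}|$. Answer using the function whose inner maximum runs only over assigned indices. This function is a minorant of the final $g$ and agrees with it at $x_t$. Its value and subgradient at $x_t$ are therefore valid for $g$.

The inner maximum is nonnegative at every action, so feasibility forces $x_t^{(0)}\le\frac12$. Now let $\theta=\min\{\frac12,\alpha\sqrt T\}$ and define

$$u^{(0)}=\frac12+\frac\theta{4\alpha\sqrt T},\qquad u^{(i)}=-\frac{\varepsilon_i\theta}{\sqrt T}\quad(i\in[T]),$$

with any remaining coordinates zero. Then $\|u\|^2\le\frac9{16}+\frac14<1$ and $g(u)=0$. The regret against $u$ is at least

$$\frac{\theta\sqrt T}{4\alpha}=\min\Big\{\frac{\kappa\sqrt T}8,\frac T4\Big\}.\qquad∎$$

### A.3 Proof of Corollary 1

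We work in normalized units, in which $\nu$ is divided by $G_gR$. In step 3, the player additionally plays $q_j$ for $n$ rounds, and lets $o_j$ be the mean of the resulting readings. With $H_j=\{i:j/2<i\le j\}$, the estimate for $j\ge1$ becomes

$$\hat g_j=S_j+\frac1{|H_j|}\sum_{i\in H_j}(o_i-S_i+\Gamma_i)+\beta_j,\qquad\beta_j=2\nu\sqrt{\frac{\log(2T/\delta)}{nj}}.$$

The gaps $\Gamma_i$ are computed from observed subgradients, so the player can form this estimate.

Whether a round supplies one of these readings is determined before its noise is drawn. The selected noises, listed in order and padded with zeros, thus form a $\nu$-sub-Gaussian martingale difference sequence. The estimate $\hat g_j$ uses a fixed block of $n|H_j|\ge nj/2$ terms of this sequence. By the sub-Gaussian tail bound and a union bound, with probability at least $1-\delta$, the mean of this block has magnitude at most $\beta_j$ for every $j\le T$. We work on this event.

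By (1), we have $g(q_i)-S_i+\Gamma_i\in[g(0),\,g(0)+\Gamma_i]$. Consequently, as long as all earlier actions are feasible,

$$0\le e_j\le\Gamma_j+\frac1{|H_j|}\sum_{i\in H_j}\Gamma_i+2\beta_j.\tag{13}$$

Also, $e_0=-\alpha-g(0)\in[0,1]$. The induction in Lemma 4 needs only $e_j\ge0$ and $g(0)\le-\alpha$, so all actions are feasible. Each phase still has at most $6n$ counted rounds, and the added rounds are played at $q_j$. Lemmas 2, 3 and 5 therefore hold unchanged.

The total weight of $\Gamma_i$ in the averages in (13) is at most $\sum_{j=i}^{2i-1}2/j\le2$. Using $nh\le1$ and (2),

$$\text{Term I}\le1+3nh\sum_{j=1}^J\Gamma_j+8\nu\sqrt{\log(2T/\delta)}.$$

Lemmas 2 and 3 now give $\eta\,\mathrm{Reg}_T\le O\big(1+\nu\sqrt{\log(2T/\delta)}\big)$. Undoing the normalization completes the proof. ∎
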